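# Sharp Thresholds for Exact Outlier Detection in Crowdsourced Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Reliable evaluation of Quality of Experience (QoE) from crowdsourced paired comparisons depends on finding the corrupted comparisons. Xu et al. proved that iterative hard thresholding finds all of them under a restricted isometry condition. For $N$ comparisons of $n$ items with Gaussian noise of level $\sigma$, their theorem allows fewer than $N/(3n)$ outliers, each of size at least of order $\sigma\sqrt N$. We give a thresholding iteration that identifies the outliers whenever $\theta^*<\frac12-\frac{\nu}{2M}$. Here $\theta^*$ is the leverage of the true outlier set alone, $\nu$ is the largest clean residual of the oracle fit, and $M$ is its smallest outlier residual. The earlier hypothesis implies this one, and at equality no method can guarantee identification. Under Gaussian noise, on graphs with vanishing edge resistances, outliers of size $(1+\varepsilon)\sigma(\sqrt{2\log N}+\sqrt{2\log K^*})$ are identified exactly, where $K^*$ is their number. The constant is optimal and is the same for every fixed $\theta^*<1/2$.

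## 1 Introduction

The perceived quality of multimedia content is often measured by showing raters two stimuli and asking which is better, and by how much. Crowdsourcing makes such comparisons cheap, and least squares turns them into a global ranking. Unsupervised raters introduce two kinds of error: small noise in every answer and gross errors in some. The task of outlier detection is to say exactly which answers are of the second kind.

The Huber-LASSO method [2] treats this task by convex optimization. Xu, Yan, Huang, Xiong, Huang and Yao [1] proposed two faster nonconvex procedures, iterative Hard Thresholding (iHT) and iterative Least Trimmed Squares (iLTS). Their main theorem states that iHT is sparsistent, that is, it recovers the outlier set. It requires every set of $3K$ comparisons to have leverage below $1/2$, where $K$ bounds the number of outliers. It also requires each outlier to exceed the Euclidean norm of the whole noise vector.

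Other analyses of hard thresholding lower the order of the isometry condition to $2K$ in the noiseless case [3], or raise its constant to $(\sqrt5-1)/2$ [4]. The robust regression theory of [5] also uses conditions on all subsets of a given size. On a comparison graph, such uniform conditions keep the total number of outliers below the degree of a single vertex. Truncated least squares was analyzed for pairwise differences in [6], under conditions involving the corruption level and the graph Laplacian. Oracle properties of outlier detection by mixed-integer programming were studied in [9].

The work closest to ours is that of Chen, Koehler, Moitra and Yau [7] on regression with randomly located corruptions. They constrain the discarded samples spectrally, and we take this idea from them. Their alternating minimization tolerates contamination below $1/3$, and their sum-of-squares algorithm reaches $1/2$. These guarantees bound the prediction error and do not identify the outliers. When there is no dense noise, exact recovery below contamination $1/2$ was obtained in [8]. So the breakdown point $1/2$ is already known. We determine how large the outliers must be, relative to the noise, for exact identification at each level below that point. Our contributions are as follows.

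1. We propose iterative Balanced Thresholding (iBT) and prove that it is sparsistent on every connected graph under a condition on the true outlier set only. The hypotheses of both sparsistency theorems of [1] imply this condition, and its threshold cannot be improved by any method.

2. Under Gaussian noise, on graphs with vanishing edge resistances, we show that iBT attains the detection threshold of an observer who is told the true scores. This holds even when nearly half of the comparisons are corrupted at random.

3. We give examples showing that iHT, iLTS and Huber-LASSO all lack the first guarantee, so a change of algorithm is needed.

## 2 METHODOLOGY

We first describe the model and the condition under which we identify outliers. We then present iBT for known noise and outlier levels, state its consistency, and remove the need to know these levels. Proofs not given here are in Appendix A.

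### 2.1 Robust Ranking

Let $n\ge2$ items be joined by $N$ comparisons that form a connected multigraph. The row of $X\in\mathbb R^{N\times n}$ for a comparison of $i$ with $j$ is $(\mathrm e_i-\mathrm e_j)^T$. As in [1], we observe
$$Y=Xs^*+E^*+z, \tag{1}$$
where $s^*$ is the score vector, $E^*$ contains the outliers and $z$ is dense noise. Put $S^*=\operatorname{supp}E^*$, $K^*=|S^*|\ge1$ and $E^*_{\min}=\min_{e\in S^*}|E^*_e|$. Unmarked norms are Euclidean or spectral.

Let $\mathcal R$ be the column space of $X$ and let $H=XX^\dagger$ be the projection onto it. Write $H=UU^T$, where $U$ has $n-1$ orthonormal columns and rows $b_e^T$. The *leverage* of a set $J$ of comparisons is
$$h(J)=\|H_{J,J}\|=\Big\|\sum_{e\in J}b_eb_e^T\Big\|=\max_{0\ne u\in\mathcal R}\frac{\|u_J\|^2}{\|u\|^2}. \tag{2}$$
It is monotone and subadditive in $J$. Set $\theta^*=h(S^*)$ and $\theta_m=\max_{|J|\le m}h(J)$.

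The iHT iteration is $E^{k+1}=\operatorname{Proj}_K((I-H)Y+HE^k)$, where $E^0=0$ and $\operatorname{Proj}_K$ keeps the $K$ entries of largest magnitude. Theorem 1 of [1] shows that if $K\ge K^*$ and
$$\theta_{3K}<\frac12-\frac{\|z\|}{E^*_{\min}}, \tag{3}$$
then eventually $\operatorname{supp}E^k\supseteq S^*$, with equality when $K=K^*$.

Condition (3) is restrictive in two ways. First, some vertex has degree at most $2N/n$. Taking $u$ in (2) to be the corresponding column of $X$ shows that (3) forces $K<N/(3n)$. Second, for $z\sim\mathcal N(0,\sigma^2I)$ it forces $E^*_{\min}>2\|z\|\approx2\sigma\sqrt N$.

We replace it by the following condition. For a nonempty set $S$ with $h(S)<1/2$, fit the scores by least squares on the complement of $S$. Let $\zeta^S\in\mathbb R^N$ be the residual of this fit on all comparisons; it is unique because $h(S)<1$. Put
$$\nu(S)=\max_{e\notin S}|\zeta^S_e|,\qquad M(S)=\min_{e\in S}|\zeta^S_e|.$$
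We call $S$ *separated* if $M(S)>0$ and
$$h(S)<\frac12-\frac{\nu(S)}{2M(S)}. \tag{4}$$
The fit on the complement of $S^*$ is the *oracle estimator* $s^{\rm or}$.

**Proposition 1.** *For any data $Y$ and any $K$, at most one set of size $K$ is separated.*

**Proposition 2.** *(a) If $\theta^*<\frac12-\|z\|/E^*_{\min}$, and in particular if (3) holds with $K\ge K^*$, then $S^*$ is separated.*

*(b) Let $E^*$ be fixed, $\theta^*<1/2$ and $z\sim\mathcal N(0,\sigma^2I)$. If $E^*_{\min}\ge5\sigma\sqrt{\log N}/(1-2\theta^*)$, then $S^*$ is separated with probability at least $1-2/N$.*

**Remark 1.** The hypothesis of the iLTS theorem [1, Theorem 3] also implies that of (a), since its constants satisfy $\varphi\ge\theta^*$ and $\epsilon\ge\|z\|/E^*_{\min}$.

**Remark 2.** On the complete graph, $h(S)$ is $1/n$ times the largest Laplacian eigenvalue of $S$. Every outlier set of maximum degree below $n/4$ therefore has $\theta^*<1/2$. Such a set may contain about $n^2/8$ comparisons, whereas (3) allows fewer than $n/6$.

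### 2.2 iBT with Known Levels

Fix a noise level $\nu\ge0$ and an outlier level $M>\nu$, and put $\kappa=1-\nu/M$. Define
$$t(x)=\operatorname{sign}(x)(|x|-\nu)_+,\qquad F(x)=\operatorname{sign}(x)\min\{|x|,|t(x)|/\kappa\},\qquad \psi(x)=x-F(x).$$
The function $F$ is the firm thresholding rule of [11]. It vanishes for $|x|\le\nu$ and equals $x$ for $|x|\ge M$. For $y\ge0$ let
$$\Phi(x,y)=F(x)\,\frac{t(x)^2-y}{t(x)^2+y},\qquad w(x,y)=\frac{\kappa F(x)t(x)}{t(x)^2+y}\in[0,1], \tag{5}$$
with both set to $0$ when $t(x)=0$. All these functions act on vectors entrywise.

The value $\Phi$ serves as the outlier estimate for a comparison with residual $x$, and $w$ measures how strongly that comparison is flagged. When the flags take up more than a fraction $\kappa/2$ of some direction in $\mathcal R$, the algorithm raises $y$ on the comparisons that carry this direction. This weakens their flags and restores their influence on the scores.

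> **Algorithm 1: iterative Balanced Thresholding (iBT)**
>
> **Input:** $Y$, $0\le\nu<M$, $0<\delta\le1/4$.
>
> **Initialization:** $s^0=X^\dagger Y$, $T=\lceil9\delta^{-2}\log n\rceil$.
>
> **For** $k=0,1,\dots$:
>
> 1. Set $r^k=Y-Xs^k$.
> 2. For $j=1,\dots,T$:
>    - Let $\rho_j$ be $\exp\big(\frac\delta3\sum_{i<j}W_i\big)$ divided by its trace.
>    - Put $a_e=b_e^T\rho_jb_e$ and $\phi_j(\lambda)=\sum_ea_e\,w(r^k_e,\lambda a_e)$.
>    - Choose $\lambda_j\ge0$ such that
>    $$\phi_j(\lambda_j)\le\kappa/2+\delta/3\quad\text{and}\quad\lambda_j\big(\phi_j(\lambda_j)-\kappa/2\big)\ge0. \tag{6}$$
>    - Set $y^j_e=\lambda_ja_e$ and $W_j=\sum_ew(r^k_e,y^j_e)\,b_eb_e^T$.
> 3. Set $E^{k+1}=\frac1T\sum_j\Phi(r^k,y^j)$ and $s^{k+1}=s^k+\frac{\kappa\delta}2X^\dagger(r^k-E^{k+1})$.

A valid $\lambda_j$ is found by a finite search. Note that $a_e>0$ and $\sum_ea_e=1$. Let $m=\lceil3/\delta\rceil$ and sort the numbers
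$$\frac{t(r^k_e)^2}{a_e}\cdot\frac{i}{m-i},\qquad 1\le e\le N,\quad 0\le i<m.$$
Between consecutive numbers, every $w(r^k_e,\lambda a_e)$ decreases by at most $1/m$, and hence so does $\phi_j$. At the largest number, $\phi_j\le1/m$. So (6) holds at the largest of these numbers with $\phi_j\ge\kappa/2$, or at $0$ if there is none.

Since $U$ is $X$ times a fixed $n\times(n-1)$ matrix, an inner step costs one symmetric matrix exponential and $O(n^3+N\delta^{-1}\log(N/\delta))$ arithmetic operations. Running times below count these operations.

**Remark 3.** With $y=0$ and unit step size, step 3 is the thresholding procedure of She and Owen [10]. For $\nu=0$, the expressions in (5) come from the likelihood equations for the location and scale of a Cauchy distribution, whose joint likelihood Copas [12] showed to be unimodal. Here the single scale is replaced by a quadratic form in $b_e$. That form is computed by matrix multiplicative weights [13], a method used for outlier detection in [14].

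### 2.3 Consistency of iBT

Our main result replaces (3) by (4).

**Theorem 1 (Sparsistency of iBT).** *Assume model (1) and let $S^*$ be separated. Choose $\nu\ge\nu(S^*)$, $0<M\le M(S^*)$ and $\delta>0$ with*
$$\theta^*\le\frac12-\frac{\nu}{2M}-2\delta, \tag{7}$$
*which is possible by (4). Then $\|X(s^k-s^{\rm or})\|\le(1-\delta^2/4)^k\|r^0\|$ for all $k$. Moreover, as soon as*
$$k>\frac4{\delta^2}\log\frac{2\|r^0\|}{M-\nu}, \tag{8}$$
*we have*
$$S^*=\{e:|r^k_e|>(M+\nu)/2\}.$$
*In particular, $\operatorname{supp}\operatorname{Proj}_K(r^k)\supseteq S^*$ for every $K\ge K^*$, with equality for $K=K^*$.*

**Theorem 2 (Sharpness).** *For every rational $\theta\in(0,1/2]$ there are a connected graph and two instances of (1) with the same $Y$ and disjoint outlier sets, such that the following holds. The instances have the same values of $K^*$, $\theta^*$, $\nu(S^*)$ and $M(S^*)$, and*
$$\theta^*=\theta=\frac12-\frac{\nu(S^*)}{2M(S^*)}.$$
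*Hence no method, even one that is told these values, can guarantee identification if equality is allowed in (4).*

Theorem 1 is a consequence of the next result, which does not assume a gap between small and large residuals.

**Theorem 3 (Convergence of iBT).** *Let $s^\circ$ be any score vector, and put $\zeta=Y-Xs^\circ$ and $J=\{e:|\zeta_e|>\nu\}$. If $h(J)\le\kappa/2-2\delta$, then*
$$\|X(s^k-s^\circ)\|\le(1-\delta^2/4)^k\|X(s^0-s^\circ)\|+\frac2\delta\|H\psi(\zeta)\|. \tag{9}$$
*If in addition $H\psi(\zeta)=0$, then*
$$\|X(s^0-s^\circ)\|^2\le\tfrac12\|F(\zeta)\|^2\le\|r^0\|^2. \tag{10}$$

**Remark 4.** Take $s^\circ=s^*$ and $\nu\ge\|z\|_\infty$, so that $J\subseteq S^*$. Under (7), inequality (9) then bounds the estimation error with no assumption on the size of the outliers. Since $\psi$ vanishes beyond $M$, large outliers contribute nothing to the limiting error.

Condition (4) is exact for worst-case noise, and the outlier size it requires diverges as $\theta^*\to1/2$. For Gaussian noise this loss disappears to first order. Let $R=\max_eH_{ee}$, the largest effective resistance of a comparison. For example, $R=2/(mn)$ when every pair is compared $m$ times.

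**Theorem 4 (Exact Gaussian threshold).** *Fix $\varepsilon\in(0,1)$ and $\bar\theta\in(0,1/2)$. Consider a sequence of connected graphs with $R\to0$, and let $z\sim\mathcal N(0,\sigma^2I)$.*

*(a) Let $E^*$ be deterministic, with $\theta^*\le\bar\theta$ and*
$$E^*_{\min}\ge(1+\varepsilon)\,\sigma\big(\sqrt{2\log N}+\sqrt{2\log K^*}\big). \tag{11}$$
*Run iBT with $\delta=(1-2\bar\theta)/8$, $M=\sigma\sqrt{\log N}$ and $\nu=2\delta M$. With probability tending to one, for all $k\ge4\delta^{-2}\log(1+\sqrt N\|r^0\|/\sigma)$,*
$$\|X(s^k-s^*)\|_\infty\le8\sigma\sqrt{R\log N},\qquad S^*=\big\{e:|r^k_e|>(1+\tfrac\varepsilon2)\sigma\sqrt{2\log N}\big\}.$$

*(b) Suppose also that $R\log n\to0$. Let the comparisons be outliers independently of each other and of $z$, each with probability $p$. Assume that $pN\to\infty$ and $p\le\bar p$ for a constant $\bar p<\bar\theta$. Then $\theta^*\le\bar\theta$ with probability tending to one. If all outliers equal a number $a$ with*
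$$0<a\le(1-\varepsilon)\,\sigma\big(\sqrt{2\log N}+\sqrt{2\log(pN)}\big),$$
*then every estimator of $S^*$ is correct with probability tending to zero, even if it is given $s^*$, $p$, $a$ and $\sigma$.*

**Remark 5.** In (b) we have $K^*\sim pN$ in probability, so the two thresholds match. The expression in (11) is the known threshold for exact selection in the Gaussian sequence model [15], which corresponds to known $s^*$. The new statement is (a). It reaches this threshold with unknown scores, without knowing $K^*$, and with no restriction on the signs of the outliers or on how large they are.

### 2.4 Adaptive iBT with Unknown Levels

Exact recovery in [1] uses only the number $K^*$ as input. That number also suffices here, because (4) can be checked from the data.

> **Algorithm 2: adaptive iBT**
>
> **Input:** $Y$, $K$. Put $M_0=\sqrt2\,\|(I-H)Y\|$.
>
> **For** $j=4,5,\dots$, and for all integers $0\le i\le j^2$ and $1\le l\le j-1$:
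>
> 1. Run iBT with $M=M_0(1-1/j)^i$, $\nu=lM/j$ and $\delta=1/(4j)$ until (8) holds.
> 2. Let $S$ index the $K$ residuals of largest magnitude. If $S$ is separated, return $S$ and the least squares fit on its complement.

**Theorem 5.** *Let $S^*$ be separated, with margin $\Gamma=1-2\theta^*-\nu(S^*)/M(S^*)>0$, and let $K=K^*$. Algorithm 2 returns $S^*$ and the oracle estimator no later than round*
$$j^*=\big\lceil\max\{4/\Gamma,\ \log(M_0/M(S^*))\}\big\rceil.$$
*Its running time is polynomial in $N$ and $j^*$.*

*Proof.* By Proposition 1, the only set it can return is $S^*$. It remains to find a successful run in round $j=j^*$.

Apply (10) with $s^\circ=s^{\rm or}$, as in the proof of Theorem 1. This gives $M(S^*)\le M_0$. Also $M_0(1-1/j)^{j^2}\le M_0e^{-j}\le M(S^*)$. Hence some trial value satisfies $(1-1/j)M(S^*)\le M\le M(S^*)$. Let $l$ be the least positive integer with $lM/j\ge\nu(S^*)$. Then
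$$\frac lj\le\frac{\nu(S^*)}{M(S^*)}+\frac3j\le1-2\theta^*-\frac1j.$$
So $l\le j-1$ and (7) holds, and this run finds $S^*$ by Theorem 1. Round $j$ consists of $O(j^3)$ runs, each with $O(j^3)$ outer steps. ∎

## 3 EXAMPLES

We show that Theorem 1 fails for the earlier procedures, even when $\theta^*$ and $\nu(S^*)/M(S^*)$ are arbitrarily small.

### 3.1 iHT and iLTS

Take three items with $s^*=(10,0,0)$, and let $m\ge3$. A group $P$ of $m$ comparisons joins items 1 and 2, and a group $Q$ of $m^2$ comparisons joins items 2 and 3. Put one outlier equal to $2m$ in $P$ and $m-1$ outliers equal to $1$ in $Q$. Let $z=0$ and $K=K^*=m$. The matrix $H$ averages within each group, so $\theta^*=1/m$ and $S^*$ is separated.

The least squares residuals have magnitude at least $2$ on $P$ and less than $1$ on $Q$. Both algorithms therefore select $P$ first. For iHT we have $HE^1=0$, so $E^1$ is a fixed point. For iLTS, the pseudoinverse fit on $Q$ is $(0,c/2,-c/2)$ with $c=(m-1)/m^2$. Its residuals on $P$ exceed $10$, so $P$ is selected again and the algorithm stops. Both algorithms miss all but one of the outliers.

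### 3.2 Huber-LASSO

The failure of convex losses for general designs is shown in [7]. Here is an instance for outlier detection on a graph.

Fix $m\ge2$ and $M>1$. Take $s^*=0$ and a path with $\ell>(2m+1)M$ links. Each link carries $m$ observations equal to $1$, $m$ equal to $-1$, and two outliers equal to $M$. One further clean comparison, with value $0$, joins the ends of the path. Then $\theta^*\le1/(m+1)$, $\nu(S^*)=1$ and $M(S^*)=M$.

Consider any minimizer of $\frac12\|Y-Xs-E\|^2+\lambda\|E\|_1$ with $\lambda>0$. Its support consists of the comparisons whose residual $Y-Xs$ exceeds $\lambda$ in magnitude. Let $d_i$ be the fitted difference on link $i$, let $D=\sum_id_i$, and let $\chi$ be clipping to $[-\lambda,\lambda]$. Stationarity gives
$$m\,[\chi(1+d_i)-\chi(1-d_i)]=2\chi(M-d_i)-\chi(D).$$

Suppose the support is $S^*$. Then $|D|\le|M-d_i|$ for all $i$. If $d_i<1$, the right side is at least $\chi(1-d_i)>0$. This forces $d_i>0$ and $1-d_i<\lambda$, and then $2md_i\ge1-d_i$. Thus every $d_i$ is at least $1/(2m+1)$. It follows that $D\ge\max\{M,d_i\}>|M-d_i|$, a contradiction. So no point of the regularization path has support $S^*$.

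### 3.3 Discussion

Theorem 2 shows sharpness in terms of $\theta^*$, $\nu(S^*)$ and $M(S^*)$. Further assumptions can still help. Gaussian noise is one example. Uniform isometry is another: for fewer than $N/n$ outliers, the result of [4] covers some instances with $1/2\le\theta^*<(\sqrt5-1)/2$, which (4) excludes.

A step of iBT is more expensive than a step of iHT. Our results are theoretical, and we report no numerical experiments.

## 4 CONCLUSIONS

The outliers in paired comparison data can be identified exactly and efficiently whenever their leverage is below $\frac12-\frac{\nu}{2M}$, and this boundary is best possible. The result extends the sparsistency guarantee of [1] from an outlier fraction of order $1/n$ to a constant fraction. Under Gaussian noise it lowers the required outlier size from order $\sigma\sqrt N$ to order $\sigma\sqrt{\log N}$, with the optimal constant when the edge resistances vanish.

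## References

[1] Q. Xu, M. Yan, C. Huang, J. Xiong, Q. Huang, Y. Yao. Exploring outliers in crowdsourced ranking for QoE. *ACM Multimedia*, 2017. arXiv:1707.07539.

[2] Q. Xu, J. Xiong, Q. Huang, Y. Yao. Robust evaluation for quality of experience in crowdsourcing. *ACM Multimedia*, 2013.

[3] R. Hesse, D. R. Luke, P. Neumann. Alternating projections and Douglas–Rachford for sparse affine feasibility. *IEEE Trans. Signal Process.*, 2014. arXiv:1307.2009.

[4] Y.-B. Zhao, Z.-Q. Luo. Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms. arXiv:2007.01451.

[5] K. Bhatia, P. Jain, P. Kar. Robust regression via hard thresholding. *NIPS*, 2015.

[6] X. Huang, Z. Liang, C. Bajaj, Q. Huang. Translation synchronization via truncated least squares. *NIPS*, 2017.

[7] S. Chen, F. Koehler, A. Moitra, M. Yau. Online and distribution-free robustness: regression and contextual bandits with Huber contamination. *FOCS*, 2021. arXiv:2010.04157.

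[8] I. Diakonikolas, J. Park, C. Tzamos. ReLU regression with Massart noise. *NeurIPS*, 2021. arXiv:2109.04623.

[9] L. Insolia, A. Kenney, F. Chiaromonte, G. Felici. Simultaneous feature selection and outlier detection with optimality guarantees. arXiv:2007.06114.

[10] Y. She, A. B. Owen. Outlier detection using nonconvex penalized regression. *J. Amer. Statist. Assoc.*, 2011.

[11] H.-Y. Gao, A. G. Bruce. WaveShrink with firm shrinkage. *Statistica Sinica*, 1997.

[12] J. B. Copas. On the unimodality of the likelihood for the Cauchy distribution. *Biometrika*, 1975.

[13] S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *STOC*, 2007.

[14] Y. Dong, S. B. Hopkins, J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. *NeurIPS*, 2019.

[15] C. Butucea, M. Ndaoud, N. A. Stepanova, A. B. Tsybakov. Variable selection with Hamming loss. *Ann. Statist.*, 2018.

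[16] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[17] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## A Proofs

**Proof of Proposition 1.** Suppose that $S\ne S'$ are separated and have the same size. Let $\zeta,\zeta'$ be their residuals and let $u=\zeta'-\zeta\in\mathcal R$. Put $A=S\setminus S'$, $B=S'\setminus S$ and $O=(S\cup S')^c$. Let $\gamma=1-2h(S)$ and $\gamma'=1-2h(S')$, both in $(0,1)$, and let $g=(\gamma+\gamma')/2$.

By (2), $\|u_{S\cup S'}\|^2\le(1-g)\|u\|^2$. Therefore
$$\|u_O\|^2\ge\frac g{1-g}\|u_{A\cup B}\|^2. \tag{12}$$
The normal equations on $O\cup B$ and on $O\cup A$ give
$$\|u_O\|^2=\sum_{b\in B}\zeta_bu_b-\sum_{a\in A}\zeta'_au_a. \tag{13}$$

Match the elements of $A$ with those of $B$. For a matched pair $(a,b)$, write $x=|u_a|$, $y=|u_b|$, $p=|\zeta_b|$ and $p'=|\zeta'_a|$. Separation gives $p<\gamma|\zeta_a|\le\gamma(x+p')$, and likewise $p'<\gamma'(y+p)$. Hence
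$$(1-\gamma\gamma')p<\gamma x+\gamma\gamma'y,\qquad(1-\gamma\gamma')p'<\gamma'y+\gamma\gamma'x.$$
In particular $(x,y)\ne(0,0)$. Since $\gamma\gamma'\le g^2$,
$$py+p'x<\frac{2gxy+g^2(x^2+y^2)}{1-g^2}\le\frac g{1-g}(x^2+y^2).$$
Summing over the pairs and using (13) contradicts (12). ∎

**The oracle map.** We record some facts for use in Proposition 2 and Theorem 4. Assume $\theta^*<1/2$. Let $C$ be the complement of $S^*$ and let $P_C$ be the coordinate projection onto $C$. Put
$$\Sigma=U^TP_CU\succeq(1-\theta^*)I,\qquad G=U\Sigma^{-1}U^TP_C.$$
Then $GY=Xs^{\rm or}$, $G$ is the identity on $\mathcal R$, and $GG^T=U\Sigma^{-1}U^T$. It follows that
$$\|G\|\le\sqrt2,\qquad\|Gx\|\le2\sqrt{h(J)}\,\|x\|\quad\text{if $x$ vanishes on }C\setminus J. \tag{14}$$

**Proof of Proposition 2.** We have $\zeta^{S^*}=E^*+(I-G)z$. The columns of $G$ indexed by $S^*$ vanish, and $G_{C,C}$ is an orthogonal projection. So each row of $I-G$ indexed by $C$ has norm at most $1$. The row indexed by $e\in S^*$ has squared norm
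$$1+b_e^T\Sigma^{-1}b_e\le1+\frac{\theta^*}{1-\theta^*}=\frac1{1-\theta^*}\le2.$$
Put $\gamma=1-2\theta^*$, and note that $\gamma\le\sqrt{1-\theta^*}$.

In (a), the hypothesis reads $\gamma E^*_{\min}>2\|z\|$. Thus
$$\gamma M(S^*)\ge\gamma E^*_{\min}-\frac{\gamma\|z\|}{\sqrt{1-\theta^*}}>\|z\|\ge\nu(S^*).$$

In (b), let $\tau=\sigma\sqrt{\log N}$. By the Gaussian tail bound and a union bound, with probability at least $1-2/N$ we have $\nu(S^*)\le2\tau$ and $M(S^*)\ge E^*_{\min}-2\sqrt2\,\tau$. Then $\gamma M(S^*)\ge(5-2\sqrt2)\tau>\nu(S^*)$. ∎

The analysis of iBT rests on an inequality for a single comparison.

**Lemma 1.** *Let $r,\zeta\in\mathbb R$ and $y\ge0$. Put $u=r-\zeta$, $\iota=\mathbf 1\{|\zeta|>\nu\}$ and $D=\kappa\big(r-\Phi(r,y)-\psi(\zeta)\big)$. Then*
$$Du+\big(w(r,y)-\tfrac\kappa2\big)(u^2-y)\ge\big(\tfrac\kappa2-\iota\big)(u^2+y), \tag{15}$$
$$D^2\le2(u^2+y). \tag{16}$$

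*Proof.* Let $f=\kappa F$ and $t=t(r)$. The function $f$ is continuous and piecewise linear, with slopes among $0,1,\kappa$. Hence both $f$ and $\kappa\psi$ are $1$-Lipschitz. Also $f(r)=ct$ for some $c\in[0,1]$.

Since $D=\kappa u+f(\zeta)-\kappa\Phi(r,y)$, the left side of (15) minus the right side equals
$$\Delta=f(\zeta)u+P+\iota(u^2+y),$$
where
$$P=w(r,y)(u^2-y)-\kappa\Phi(r,y)u=\frac{c\,t(u-t)(tu+y)}{t^2+y},$$
and $P=0$ if $t=0$.

Suppose $|\zeta|\le\nu$. Then $\Delta=P$. If $t>0$ then $u=t+\nu-\zeta\ge t$, and if $t<0$ then similarly $u\le t$. In every case $P\ge0$.

Suppose $|\zeta|>\nu$. For $t\ne0$, the identity $t(u-t)=(tu+y)-(t^2+y)$ gives
$$P=c\,\frac{(tu+y)^2}{t^2+y}-c(tu+y)\ge-f(r)u-y.$$
This lower bound also holds for $t=0$. Therefore $\Delta\ge u^2-(f(r)-f(\zeta))u\ge0$. This proves (15).

For (16), write $D=\kappa(\psi(r)-\psi(\zeta))+\kappa(F(r)-\Phi(r,y))$. The first term is at most $|u|$ in magnitude. The second is zero if $t=0$, and otherwise has magnitude $2c|t|y/(t^2+y)\le\sqrt y$. ∎

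**Lemma 2.** *In each outer step of Algorithm 1, $\bar W=\frac1T\sum_jW_j\preceq(\kappa/2+\delta)I$.*

*Proof.* This is the usual argument for matrix multiplicative weights [13]. Let $\alpha=\delta/3$ and $Z_j=\operatorname{tr}\exp(\alpha\sum_{i\le j}W_i)$, so that $Z_0=n-1$. Since $0\preceq W_j\preceq I$, we have $e^{\alpha W_j}\preceq I+(\alpha+\alpha^2)W_j$. The Golden–Thompson inequality, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$, gives
$$Z_j\le Z_{j-1}\big(1+(\alpha+\alpha^2)\operatorname{tr}(\rho_jW_j)\big).$$
By (6), $\operatorname{tr}(\rho_jW_j)=\phi_j(\lambda_j)\le\min\{1,\kappa/2+\alpha\}$. Hence
$$\|\bar W\|\le\frac{\log Z_T}{\alpha T}\le\frac{\log n}{\alpha T}+\frac\kappa2+2\alpha\le\frac\kappa2+\delta.\qquad∎$$

**Proof of Theorem 3.** Fix an outer step $k$. Put $u=u^k=r^k-\zeta=X(s^\circ-s^k)\in\mathcal R$ and
$$D^j=\kappa\big(r^k-\Phi(r^k,y^j)-\psi(\zeta)\big).$$
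By (2),
$$\sum_{e\in J}u_e^2\le h(J)\|u\|^2,\qquad\sum_ey^j_e=\lambda_j,\qquad\sum_{e\in J}y^j_e\le h(J)\lambda_j.$$
By (6), $\sum_e\big(w(r^k_e,y^j_e)-\kappa/2\big)y^j_e=\lambda_j(\phi_j(\lambda_j)-\kappa/2)\ge0$. Summing (15) over $e$ therefore yields
$$\langle D^j,u\rangle\ge2\delta(\|u\|^2+\lambda_j)-u^TU\big(W_j-\tfrac\kappa2I\big)U^Tu.$$

Let $\bar D$ and $\bar\lambda$ be the averages over $j$, and let $V=\|u\|^2+\bar\lambda$. Lemma 2 gives $\langle\bar D,u\rangle\ge\delta V$. By (16) and convexity, $\|\bar D\|^2\le2V$. Since $Hu=u$,
$$\big\|u-\tfrac\delta2H\bar D\big\|^2\le\|u\|^2-\delta^2V+\tfrac{\delta^2}2V\le\big(1-\tfrac{\delta^2}2\big)\|u\|^2.$$
Step 3 of the algorithm reads $u^{k+1}=u-\frac\delta2H\bar D-\frac{\kappa\delta}2H\psi(\zeta)$. Consequently
$$\|u^{k+1}\|\le(1-\delta^2/4)\|u^k\|+\tfrac\delta2\|H\psi(\zeta)\|,$$
and (9) follows by induction.

Now assume $H\psi(\zeta)=0$, and write $x=F(\zeta)$. This vector is supported on $J$, so $\|Hx\|^2\le\frac12\|x\|^2\le\|(I-H)x\|^2$. We have $X(s^0-s^\circ)=H\zeta=Hx$ and $r^0=\psi(\zeta)+(I-H)x$. Moreover $\langle\psi(\zeta),(I-H)x\rangle=\langle\psi(\zeta),x\rangle\ge0$, because $\psi F\ge0$ pointwise. Hence $\|r^0\|^2\ge\|(I-H)x\|^2$, and (10) follows. ∎

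**Proof of Theorem 1.** Take $s^\circ=s^{\rm or}$ in Theorem 3. Its residual satisfies $|\zeta_e|\le\nu$ off $S^*$ and $|\zeta_e|\ge M>\nu$ on $S^*$. So $J=S^*$, and (7) is the required bound on $h(J)$. The vector $\psi(\zeta)$ equals $\zeta$ off $S^*$ and vanishes on $S^*$. The normal equations of the oracle fit thus give $H\psi(\zeta)=0$.

The convergence bound now follows from (9) and (10). Under (8) it implies $\|r^k-\zeta\|_\infty<(M-\nu)/2$, which gives the remaining claims. ∎

**Proof of Theorem 2.** For $\theta<1/2$, write $\theta=K/(2K+q)$ with positive integers $K,q$, and let $\ell=K+1$. Take a path with $\ell$ links, each compared $\ell q$ times with observed value $0$. Join its ends by two groups $S_+$ and $S_-$ of $K$ comparisons each, with observed values $+1$ and $-1$. The path has conductance $q$, so the effective resistance between its ends is $1/(2K+q)$. Every entry of $H_{S_\pm,S_\pm}$ equals this number, so $h(S_\pm)=\theta$.

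The least squares fit without $S_+$ spreads the end-to-end difference $x$ evenly along the path and minimizes $K(x+1)^2+qx^2$. Hence $x=-K/(K+q)$. The residual magnitudes are
$$\frac{2K+q}{K+q}\ \text{ on }S_+,\qquad\frac q{K+q}\ \text{ on }S_-,\qquad\frac K{\ell(K+q)}<\frac q{K+q}\ \text{ on the path}.$$
Thus $\nu(S_+)/M(S_+)=q/(2K+q)=1-2\theta$.

Take this fit as $s^*$, its residual on $S_+$ as $E^*$, and the rest of its residual as $z$. This is an instance of (1) with $S^*=S_+$. By symmetry there is a second instance with $S^*=S_-$ and the same $Y$. For $\theta=1/2$, use two items and omit the path. ∎

**Proof of Theorem 4.** We use two standard inequalities.

- *Matrix Chernoff bound* [16, Theorem 1.1]. Let $A_e$ be independent positive semidefinite $d\times d$ matrices with $\|A_e\|\le R$ and $\|\sum_e\mathbb EA_e\|\le\mu$. For $x\ge\mu$,
$$\Pr\Big(\Big\|\sum_eA_e\Big\|\ge x\Big)\le d\,\big[e^{x-\mu}(\mu/x)^x\big]^{1/R}. \tag{17}$$
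- *Gaussian concentration* [17, Theorem 5.6]. If $g$ is $\Lambda$-Lipschitz, then $\Pr(|g(z)-\mathbb Eg(z)|>x)\le2e^{-x^2/(2\Lambda^2\sigma^2)}$.

We have $R\ge(n-1)/N\ge1/N$, so $N\to\infty$. Also $\|v\|_\infty\le\sqrt R\,\|v\|$ for every $v\in\mathcal R$.

*Part (a).* The chosen parameters give $\kappa=1-2\delta\ge3/4$ and $\kappa/2-2\delta=\bar\theta+\delta$. In particular $F$ is $2$-Lipschitz. We construct a point $s^\circ$ close to $s^*$ to which Theorem 3 applies with $H\psi(\zeta)=0$.

*Step 1: the large noise entries have small leverage.* Let $L(z)=\{e\in C:|z_e|>\nu/2\}$ and $\beta=\min\{\delta,1/512\}$. Each $e\in C$ belongs to $L(z)$ independently, with probability at most $\mu=2N^{-\delta^2/2}$. By (17), for large $N$,
$$\Pr\big(h(L(z))>\beta\big)\le N(e\mu/\beta)^{\beta/R}.$$
This tends to zero because $R\to0$.

*Step 2: an auxiliary iteration stays entrywise small.* Define
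$$\mathcal T_z(v)=G\big(F(z+v)-z\big),\qquad v^0(z)=0,\qquad v^{j+1}(z)=\mathcal T_z(v^j(z)).$$
Each $v^j$ is an odd function of $z$ with values in $\mathcal R$. Let $\tau=\sigma\sqrt{R\log N}$. Far enough along the sequence, $7\tau\le\nu/2$. The sets
$$\Omega_j=\{z:\ h(L(z))\le\beta,\ \ \|v^i(z)\|_\infty\le6\tau\text{ for all }i\le j\}$$
are decreasing in $j$ and symmetric under $z\mapsto-z$.

We claim that $v^{j+1}$ is $3$-Lipschitz on $\Omega_j$. By induction, we may assume that $v^j$ is $3$-Lipschitz there. For $z,z'\in\Omega_j$, the vector $F(z+v^j(z))-F(z'+v^j(z'))$ vanishes on $C\setminus(L(z)\cup L(z'))$. Its norm is at most $8\|z-z'\|$, and $h(L(z)\cup L(z'))\le1/256$. By (14),
$$\|v^{j+1}(z)-v^{j+1}(z')\|\le\big(\sqrt2+\tfrac18\cdot8\big)\|z-z'\|\le3\|z-z'\|,$$
which proves the claim.

Each coordinate $v^{j+1}_e$ is therefore odd and $3\sqrt R$-Lipschitz on $\Omega_j$. Extend it to $\mathbb R^N$ with the same Lipschitz constant, and take the odd part of the extension. The resulting function is $3\sqrt R$-Lipschitz, agrees with $v_e^{j+1}$ on $\Omega_j$, and has mean zero. Gaussian concentration and a union bound over $e$ give
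$$\Pr(\Omega_j\setminus\Omega_{j+1})\le2N\exp\Big(-\frac{36\tau^2}{18R\sigma^2}\Big)=\frac2N.$$
With $j_0=\lceil\log_2N\rceil$ and Step 1, we conclude that $\Pr(\Omega_{j_0})\to1$.

*Step 3: a fixed point.* Fix $z\in\Omega_{j_0}$. By (14), $\mathcal T_z$ is $\frac14$-Lipschitz in the Euclidean norm on the cube $\|v\|_\infty\le\nu/2$. Since $|\psi|\le\nu$, we have $\|v^1\|=\|G\psi(z)\|\le\nu\sqrt{2N}$. So $\|v^{j+1}-v^j\|\le4^{-j}\nu\sqrt{2N}$ as long as $v^0,\dots,v^j$ lie in the cube.

The sum of these bounds over $j\ge j_0$ is at most $2\nu N^{-3/2}\le\tau$. By induction, all iterates satisfy $\|v^j\|_\infty\le7\tau\le\nu/2$. They converge to a fixed point $v\in\mathcal R$ with $\|v\|_\infty\le7\tau$. Since $Gv=v$, the fixed point equation is $G\psi(z+v)=0$, that is,
$$U^TP_C\,\psi(z+v)=0. \tag{18}$$

*Step 4: conclusion.* By union bounds, with probability tending to one,
$$\max_{e\in C}|z_e|\le(1+\tfrac\varepsilon4)\sigma\sqrt{2\log N},\qquad\max_{e\in S^*}|z_e|\le\sigma\sqrt{2\log K^*}+\tfrac\varepsilon4\sigma\sqrt{2\log N}.$$
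On this event, (11) gives $|E^*_e+z_e|\ge(1+\frac{3\varepsilon}4)\sigma\sqrt{2\log N}$ for all $e\in S^*$.

Choose $s^\circ$ with $X(s^*-s^\circ)=v$. Its residual is $\zeta=E^*+z+v$. Since $\tau=o(\sigma\sqrt{\log N})$, we eventually have $|\zeta_e|\ge M$ on $S^*$. Then $\psi(\zeta)=P_C\psi(z+v)$, and (18) gives $H\psi(\zeta)=0$. The set $J=\{e:|\zeta_e|>\nu\}$ lies in $S^*\cup L(z)$, so $h(J)\le\bar\theta+\delta=\kappa/2-2\delta$.

For the stated $k$, Theorem 3 yields $\|X(s^k-s^\circ)\|\le\sigma/\sqrt N\le\tau$. Hence
$$\|r^k-(E^*+z)\|_\infty=\|X(s^k-s^*)\|_\infty\le8\tau.$$
Eventually $8\tau<\frac\varepsilon4\sigma\sqrt{2\log N}$, and then the stated cutoff selects exactly $S^*$.

*Part (b).* Apply (17) with $\mu=\bar p$ and $x=\bar\theta$. This gives $\Pr(\theta^*\ge\bar\theta)\le ne^{-c/R}$ for a constant $c>0$, which tends to zero because $R\log n\to0$.

Given $s^*$, the entries of $Y-Xs^*$ are independent draws from $(1-p)\mathcal N(0,\sigma^2)+p\,\mathcal N(a,\sigma^2)$. The probability of exact recovery is maximized by the posterior mode. The posterior is a product measure and the likelihood ratio is increasing, so this mode selects the entries above a common cutoff. It can equal $S^*$ only if
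$$a\ge\max_{e\in C}z_e-\min_{e\in S^*}z_e.$$
The maximum of $m$ independent standard Gaussians is $(1+o_P(1))\sqrt{2\log m}$ as $m\to\infty$. With probability tending to one, $|C|\ge N/2$ and $pN/2\le K^*\le2pN$. The right side above is therefore $(1+o_P(1))\,\sigma\big(\sqrt{2\log N}+\sqrt{2\log(pN)}\big)$, and the inequality holds with probability tending to zero. ∎
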